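# Finite Robotic Swarms with Noisy Sensors Nearly Attain the Mean-Field Optimum in Field Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field models are used to plan how a robotic swarm samples an unknown field, but a finite swarm leaves gaps that its density does not show. We consider Brownian robots in a bounded domain, with unconstrained velocities and quadratic energy cost, that must bring the Gaussian process posterior variance below a level $\gamma$ everywhere by a deadline. For strictly feasible $\gamma$, we show that the mean-field design problem has an optimal velocity field and that no centralized policy is cheaper. Our main result is an approximate converse, valid when $\gamma$ is small compared with the sensor noise variance $s^2$. Some centralized feedback follows the optimal density exactly and attains variance $\gamma/(1-\varepsilon)$ with probability one. Its extra energy per sample is exponentially small in $\varepsilon^2s^2/\gamma$. The constants are independent of the covariance kernel, the number of robots and the mission length, and the form of the bound is optimal. The proof rests on a Kadison–Singer type theorem for uniformly mixing Markov chains. We prove that the feedback exists, but do not give an efficient algorithm for it.

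## I. Introduction

This paper asks whether a finite swarm can reconstruct a spatial field as accurately and as cheaply as its mean-field model predicts. The question arises in environmental monitoring, where a map has to be certified at every point by a given time.

Mean-field control describes a swarm by a Fokker–Planck equation and steers it with a common velocity field [2]. Zheng and Lin [1] combined this approach with Gaussian process regression. They generate a reference density from the posterior variance and prove that their tracking law is input-to-state stable. Their theorems concern the density. They leave open what variance the actual samples achieve, and how the energy compares with the least possible. Recent finite-swarm guarantees, such as [3], bound an expected Wasserstein error.

Variance certificates are available in informative path planning, for robots without motion noise. The approximation guarantees there concern the squared-exponential kernel [4], [5] or a coverage criterion built from single measurements [6]. Convex experimental design over the visitation frequencies of a Markov chain is studied in [7], with convergence as the number of episodes grows.

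The difficulty is that the maximal variance is decided by the worst-sampled feature of the field. Matrix concentration inequalities [8], [9] control it only after oversampling by the logarithm of the number of features, and no common velocity field avoids this in general (Section V). The theorem of Marcus, Spielman and Srivastava [10] has no such logarithm. However, it provides one good outcome of a sum of independent matrices. The samples of a robot are dependent, and forcing an unlikely outcome costs energy.

We overcome both obstacles. Suppose that $n$ robots with constant diffusion coefficient $\sigma$ each take $K$ samples with noise variance $s^2$. Let $E_{\rm sw}(\gamma)$ be the least expected energy that guarantees variance at most $\gamma$ everywhere, with probability one. Let $E_{\rm mf}(\gamma)$ be the corresponding mean-field value. For every continuous kernel, every strictly feasible $\gamma$ and $0<\varepsilon<1$, we prove

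$$
E_{\rm mf}(\gamma)\le E_{\rm sw}(\gamma),\qquad
E_{\rm sw}\Big(\frac{\gamma}{1-\varepsilon}\Big)\le E_{\rm mf}(\gamma)+\sigma nK\frac{\gamma}{s^2}\exp\Big(-\frac{c_0\varepsilon^2s^2}{\tau\gamma}\Big),
\tag{1}
$$

provided that $\tau\gamma\le c_0\varepsilon^2s^2$. Here $c_0$ is an absolute constant and $\tau=\min\{K,\tau_0\}$, where $\tau_0$ depends only on the domain, on $\sigma$ and on the sampling period. The accuracy of the mean-field design is therefore governed by $\gamma/s^2$. The number of robots need not be large.

The main new tool is Theorem 2. It reweights a uniformly mixing Markov chain so that a sum of positive operators along the chain is never much below its mean. The law of every transition is preserved, and the entropy cost is exponentially small. The closest results we know concern independent choices. Akbas and Sra [12] count Kadison–Singer signings, and Ercan [13] constructs random sparsifiers with exact means and a relative entropy bound. We also use iterated halving [14] and Bownik's selectors [11].

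Section II collects the tools we cite, and Section III states the two control problems. Section IV proves (1). Section V shows that its error term has the right form.

## II. Preliminaries

### A. Notation

Operators act on a real separable Hilbert space. "Positive" means positive semidefinite, $\preceq$ is the corresponding order, and $\|\cdot\|$ is the operator norm. Random variables take values in standard Borel spaces.

We write $\mathrm{KL}$ for relative entropy and use its chain rule and data processing inequality. We also use $\mathrm{KL}(Q\|P)\ge \mathbb E_QF-\log\mathbb E_Pe^F$, and the consequence that $\mathrm{KL}(Q\|P)\ge-\log P(\mathcal G)$ when $Q(\mathcal G)=1$.

If $\pm B\preceq A$, then $B=A^{1/2}CA^{1/2}$ with $\|C\|\le1$, so $B^2\preceq\|A\|A$. The Cauchy–Schwarz inequality gives

$$
\sum_{j\ge0}\sqrt{(1+j)2^{-j}}\le(1-2^{-1/2})^{-3/2}<6.31. \tag{2}
$$

For symmetric matrices and integers $k\ge1$, the strong Golden–Thompson inequality [17] states that

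$$
\operatorname{tr}e^{k(A+B)}\le\operatorname{tr}\big(e^{A/2}e^Be^{A/2}\big)^k. \tag{3}
$$

### B. Mixed characteristic polynomials

For positive $\ell\times\ell$ matrices $A_1,\dots,A_q$, let

$$
\chi(x)=\prod_i(1-\partial_{z_i})\det\Big(xI+\sum_iz_iA_i\Big)\Big|_{z=0}.
$$

Expanding the determinant gives

$$
\chi(x)=x^\ell-\sum_i\operatorname{tr}A_i\,x^{\ell-1}+\sum_{i<j}\big(\operatorname{tr}A_i\operatorname{tr}A_j-\operatorname{tr}A_iA_j\big)x^{\ell-2}-\cdots. \tag{4}
$$

**Lemma 1** ([10]; [11, Lemmas 2.3 and 2.7, Theorem 2.8]). *The polynomial $\chi$ is real-rooted and affine in each $A_i$. Its largest root is at least $\|\sum_iA_i\|$. If $\sum_iA_i=I$ and $\operatorname{tr}A_i\le\rho$ for all $i$, its largest root is at most $(1+\sqrt\rho)^2$.*

### C. Energy and entropy

**Lemma 2** (Föllmer; see [18]). *Let $P$ be Wiener measure on $[0,T]$. If $B$ is a Brownian motion, $b$ is progressively measurable and $W=B+\int b\,dt$ has law $Q$, then $\mathrm{KL}(Q\|P)\le\frac12\mathbb E\int|b|^2dt$. Every $Q$ of finite relative entropy arises in this way, with equality, from a drift that depends only on the past of $W$.*

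## III. Problem Formulation

Let $\Omega\subset\mathbb R^m$ be a bounded domain that is convex or has smooth boundary. The robots start at arbitrary points $x_i\in\bar\Omega$ and move according to

$$
dX_i=u_i\,dt+\sqrt{2\sigma}\,dB_i,\qquad i=1,\dots,n,
$$

with normal reflection at $\partial\Omega$. Here $\sigma>0$ is constant and the $B_i$ are independent Brownian motions. A *policy* is a weak solution with progressively measurable velocities of finite energy

$$
\mathcal E=\mathbb E\sum_i\int_0^T|u_i|^2dt .
$$

It may be centralized and randomized, and it may use past measurements.

The path $X_i$ is an adapted function of $W_i=B_i+\int u_i\,dt/\sqrt{2\sigma}$ [19]. The *law* $Q$ of a policy is the law of $W=(W_1,\dots,W_n)$, and free motion has law $P$. By Lemma 2,

$$
\mathcal E\ge4\sigma\,\mathrm{KL}(Q\|P), \tag{5}
$$

and every $Q$ of finite entropy is realized with equality by a feedback on the past motion of the swarm.

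The field has a Gaussian process prior with a known continuous kernel $\kappa$ on $\bar\Omega$. Let $H$ be its reproducing kernel Hilbert space and $\kappa_x=\kappa(x,\cdot)$. Each robot measures the field at the times $t_k=k\Delta t$, $1\le k\le K$, where $t_K=T$. The measurement errors are independent $\mathcal N(0,s^2)$. For a finite measure $\mu$, define

$$
\Lambda_\mu=I+s^{-2}\!\int\kappa_y\otimes\kappa_y\,d\mu(y),
$$

$$
\mathcal V_\mu(x)=\langle\kappa_x,\Lambda_\mu^{-1}\kappa_x\rangle=\max_{g\in H}\Big[2g(x)-\|g\|_H^2-s^{-2}\!\int g^2d\mu\Big]. \tag{6}
$$

The maximizer satisfies $\|g\|_H^2\le\kappa(x,x)$, and $\mathcal V_\mu(x)$ is convex in $\mu$. The posterior variance at the deadline is $\mathcal V_{\hat\mu}$, where $\hat\mu=\sum_{i,k}\delta_{X_i(t_k)}$.

**Problem 1.** Find the infimum $E_{\rm sw}(\gamma)$ of the energy over all policies with $\max_x\mathcal V_{\hat\mu}(x)\le\gamma$ almost surely.

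A *plan* is a Borel field $v(x,t)$ for which Girsanov's formula defines a finite-energy policy $u_i=v(X_i,t)$ with law equivalent to $P$. Every bounded field is a plan. Under a plan the robots are independent Markov processes. Their mean density $p$ is a weak solution of

$$
\partial_tp=-\nabla\cdot(vp)+\sigma\Delta p,\qquad p(\cdot,0)=\tfrac1n\textstyle\sum_i\delta_{x_i},
$$

with no flux through $\partial\Omega$. The energy is $\mathcal E(v)=n\iint|v|^2p\,dx\,dt$, and (5) holds with equality. The planned sampling measure is $\mu_v=\mathbb E\hat\mu=n\sum_kp(x,t_k)\,dx$.

**Problem 2.** Find the infimum $E_{\rm mf}(\gamma)$ of $\mathcal E(v)$ over all plans with $\max_x\mathcal V_{\mu_v}(x)\le\gamma$.

We call $\gamma$ *strictly feasible* if some plan has $\max_x\mathcal V_{\mu_v}(x)<\gamma$.

**Definition 1.** Let $\tau\ge1$ be an integer. A Markov chain $(Z_k)$, not necessarily homogeneous or stationary, is *$\tau$-mixing* if the law of every pair $(Z_k,Z_{k+\tau})$ lies between $\frac12$ and $\frac32$ times the product of its marginals. A plan is $\tau$-mixing if $(X_i(t_k))_{k=1}^K$ is $\tau$-mixing for each $i$.

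Every plan is $K$-mixing, because the condition is then empty. The transition density $\mathsf q(x,y)$ of free motion over one period is bounded above and away from zero [20]. We set

$$
\beta=\frac{\inf\mathsf q}{\sup\mathsf q},\qquad \tau_0=1+\Big\lceil\frac1\beta\log\frac2{\beta^2}\Big\rceil .
$$

These numbers depend only on $\Omega$ and $\sigma\Delta t$.

## IV. Main Results

### A. Optimal reference models

We first solve Problem 2. For $w\in C(\bar\Omega)$, let

$$
\Psi(x,t)=\mathbb E_P\Big[\exp\sum_{t_k>t}w(X(t_k))\,\Big|\,X(t)=x\Big],\qquad v_w=2\sigma\nabla\log\Psi .
$$

This is the usual Doob transform of free motion. The field $v_w$ is a plan, and its law $\pi_w$ has density proportional to $\exp\int w\,d\hat\mu$ with respect to $P$. The next proof combines convex duality with a standard stability estimate for Feynman–Kac models [21].

**Theorem 1 (Optimal plan).** *Let $\gamma$ be strictly feasible. Problem 2 has a minimizer $v_w$ with $w\ge0$, and this plan is $\tau_0$-mixing. Every policy with $\mathbb E\,\mathcal V_{\hat\mu}(x)\le\gamma$ for all $x$ has energy at least $E_{\rm mf}(\gamma)$.*

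*Proof.* Let $\mathcal W\subset C(\bar\Omega)\times\mathbb R$ be the closed convex hull of the pairs

$$
\big(g^2/s^2,\ 2g(x)-\|g\|_H^2-\gamma\big),\qquad x\in\bar\Omega,\quad\|g\|_H^2\le\max_y\kappa(y,y).
$$

Bounded subsets of $H$ are bounded and equicontinuous in $C(\bar\Omega)$, so $\mathcal W$ is compact. By (6),

$$
\max_x\mathcal V_\mu(x)-\gamma=\max_{(w,b)\in\mathcal W}\Big(b-\int w\,d\mu\Big). \tag{7}
$$

Put $\mathcal D(w,b)=b-\log\mathbb E_P\exp\int w\,d\hat\mu$. For any law $Q$, with $\mu_Q=\mathbb E_Q\hat\mu$, the entropy inequality and (7) give

$$
\mathcal D(\lambda z)\le\mathrm{KL}(Q\|P)+\lambda\big(\max_x\mathcal V_{\mu_Q}(x)-\gamma\big),\qquad\lambda\ge0,\ z\in\mathcal W. \tag{8}
$$

Taking for $Q$ a strictly feasible plan shows that $\mathcal D(\lambda z)\to-\infty$ uniformly as $\lambda\to\infty$. Hence $\mathcal D$ attains its maximum over the convex cone generated by $\mathcal W$, at some $(w^*,b^*)$ with $w^*\ge0$.

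Let $\mu^*$ be the sampling measure of $v_{w^*}$. The derivative of $\mathcal D$ at the maximizer in a direction $(w,b)$ is $b-\int w\,d\mu^*$. It is nonpositive on $\mathcal W$, so $v_{w^*}$ is feasible by (7). It vanishes in the direction $(w^*,b^*)$, so $\mathcal D(w^*,b^*)=\mathrm{KL}(\pi_{w^*}\|P)$.

By (8), every $Q$ with $\max_x\mathcal V_{\mu_Q}(x)\le\gamma$ has at least this entropy. Such laws include all feasible plans. By Jensen's inequality they also include all policies in the statement. Now apply (5).

It remains to prove mixing. Under $v_w$, the sampled positions of a robot have transition kernels $P_k(x,dy)\propto\mathsf q(x,y)\,m_k(dy)$, where $m_k$ is the probability measure proportional to $e^{w(y)}\Psi(y,t_k)\,dy$. Thus $\beta m_k\le P_k(x,\cdot)\le m_k/\beta$, whatever $w$ is. Each step contracts total variation by $1-\beta$, and has density at most $\beta^{-2}$ with respect to the next marginal. The density in Definition 1 therefore differs from $1$ by at most $\beta^{-2}(1-\beta)^{\tau-1}$. This is at most $\frac12$ for $\tau=\tau_0$. ∎

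Coordination among the robots therefore cannot beat the mean-field value. The rest of this section shows that it can nearly reach it.

### B. Balancing independent contributions

We need two lemmas on independent sums, for which we claim no priority. Part (a) below is a count of the kind proved in [12, Corollary 4.4]. Part (b) uses a barrier potential, as in [15], and postpones dangerous choices, as in [16].

**Lemma 3 (Signs).** *Let $\pm B_i\preceq A_i$ and $\operatorname{tr}A_i\le\rho$ for $1\le i\le q$. Suppose that $\sum_iA_i\preceq\lambda I$, and put $D=\sum_i\operatorname{tr}A_i$. For independent uniform signs $\xi_i$ and $h\ge1$:*

*(a)* $\ \mathbb P\big(\|\sum_i\xi_iB_i\|\le10\sqrt{\rho\lambda}\big)\ge\exp(-D/(25\lambda))$;

*(b)* $\ \mathbb P\big(\|\sum_i\xi_iB_i\|\le18\sqrt{h\rho\lambda}\big)\ge\exp(-De^{-h}/(4\lambda))$.

*Proof.* By scaling, take $\lambda=1$. We may assume a finite dimension $\ell$, since the events for compressions to an exhausting sequence of subspaces decrease to the stated events. Put $\bar A_i=A_i\oplus A_i$ and $\bar B_i=B_i\oplus(-B_i)$. The signed sum always has norm at most $1$, so we may assume $\rho\le1$ in (a) and $h\rho\le1/256$ in (b).

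(a) Consider the positive matrices $\bar A_i+\xi_i\bar B_i$. Append deterministic positive rank-one matrices of trace at most $2\rho$ that sum to $I-\sum_i\bar A_i$. Let $\chi_k$ be the mixed characteristic polynomial of this list with $\xi_{k+1},\dots,\xi_q$ replaced by zero. Put $a=10\sqrt\rho$ and $x=1+a$. By Lemma 1, $\chi_k(x)$ is a martingale.

Write the roots of $\chi_0$ as $1+y_j$. Lemma 1 and (4) give

$$
y_j\le\frac a2,\qquad\sum_jy_j=0,\qquad\sum_jy_j^2=\sum_i\big[(\operatorname{tr}\bar A_i)^2-\operatorname{tr}\bar A_i^2\big]\le4\rho D .
$$

The appended matrices do not contribute to the last sum because they have rank one. Since $\log(1-y)\ge-y-y^2$ for $y\le\frac12$, we get $\chi_0(x)\ge a^{2\ell}e^{-D/25}$.

Let $\mathcal G_k$ be the event that all roots of $\chi_k$ are less than $x$. Suppose that $\mathcal G_{k-1}$ holds and $\chi_k(x)>0$. All convex combinations of $\chi_{k-1}$ and $\chi_k$ are monic, real-rooted and positive at $x$. No root crosses $x$ along this segment, so $\mathcal G_k$ holds. Hence $\chi_k(x)1_{\mathcal G_k}\ge\chi_k(x)1_{\mathcal G_{k-1}}$, and by induction

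$$
\mathbb E\big[\chi_q(x)1_{\mathcal G_q}\big]\ge\chi_0(x).
$$

The roots of $\chi_q$ have mean $1$, so $\chi_q(x)\le a^{2\ell}$ on $\mathcal G_q$ by the AM–GM inequality. Thus $\mathbb P(\mathcal G_q)\ge e^{-D/25}$. On $\mathcal G_q$, Lemma 1 gives $I+\sum_i\xi_i\bar B_i\preceq xI$, which proves (a).

(b) Let $\varphi(y)=1/(e^y-1)=\sum_{k\ge1}e^{-ky}$. For $S\succ0$ and symmetric $\Delta$, put $\Phi=\varphi(S)$ and $T=\Phi^{1/2}(e^{-\Delta}-I)\Phi^{1/2}$. Then

$$
I-e^{-S/2}e^{-\Delta}e^{-S/2}=(I-e^{-S})^{1/2}(I-T)(I-e^{-S})^{1/2}.
$$

If $T\prec I$, summing (3) over $k$ shows that $S+\Delta\succ0$ and

$$
\operatorname{tr}\varphi(S+\Delta)\le\operatorname{tr}\Phi+\operatorname{tr}\big[(I+\Phi)\,T(I-T)^{-1}\big]. \tag{9}
$$

Set $\theta=\frac14\sqrt{h/\rho}$ and $\eta=2\rho(h+\theta)$. Then $h\le\theta/4$, $\eta\le\frac15$ and $4\eta(h+\theta)\le h$. Start from $S=hI$ and treat the indices in order. If $\operatorname{tr}\Phi\bar A_i\le\operatorname{tr}\bar A_i$, *accept* $i$ and add $\Delta=h\bar A_i+\theta\xi_i\bar B_i$ to $S$. Otherwise *postpone* $i$ and add $\Delta=h\bar A_i$, without looking at $\xi_i$.

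For an accepted index, let $\hat A=(h+\theta)\bar A_i$ and $F=\Phi^{1/2}\hat A\Phi^{1/2}$. Both have trace at most $\eta$, and $\pm\Delta\preceq\hat A$. Therefore

$$
-\Delta\preceq e^{-\Delta}-I\preceq-\Delta+\Delta^2\preceq-\Delta+\eta\hat A .
$$

It follows that $\pm T\preceq1.2F$, that $\|T\|\le\frac12$, and that $T^2\preceq1.44\eta F$. Averaging over $\xi_i$,

$$
\mathbb E\,T(I-T)^{-1}\preceq\mathbb E(T+2T^2)\preceq\Phi^{1/2}\big(-h\bar A_i+4\eta\hat A\big)\Phi^{1/2}\preceq0 .
$$

So $\operatorname{tr}\varphi(S)$ does not increase in expectation.

For a postponed index, $T\preceq0$ and $t=-\operatorname{tr}T\ge(1-h\rho)\,h\operatorname{tr}\bar A_i$. By (9), $\operatorname{tr}\varphi(S)$ falls by at least $t/(1+t)\ge h\operatorname{tr}A_i$.

The final matrix satisfies $\operatorname{tr}(S-hI)=2hD$. By convexity of $\varphi$, the net decrease of $\operatorname{tr}\varphi(S)$ is at most $2hD|\varphi'(h)|\le6hDe^{-h}$. The total trace $D'$ of the postponed $A_i$ therefore satisfies $\mathbb ED'\le6De^{-h}$.

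The final $S$ is positive definite, so the accepted part of $\sum_i\xi_iB_i$ has norm at most $2h/\theta=8\sqrt{h\rho}$. Given the run of the procedure, the postponed signs are independent and uniform. By (a) and Jensen's inequality, their part has norm at most $10\sqrt\rho$ with probability at least $\exp(-\mathbb ED'/25)\ge\exp(-De^{-h}/4)$. ∎

Conditioning on a good event would distort the marginals, and with them the density and the energy of the swarm. The following construction keeps the marginals exact.

**Lemma 4 (Coupling).** *Let $\pi$ be a law of $(\Theta,U_1,\dots,U_q)$ under which the $U_i$ are independent given $\Theta$. Let $Y_i=Y_i(\Theta,U_i)$ be positive operators such that, almost surely, $\operatorname{tr}Y_i\le\rho$ and $\bar Y:=\sum_i\mathbb E_\pi[Y_i|\Theta]\preceq\lambda I$. Put $D=\mathbb E_\pi\operatorname{tr}\bar Y$. If $h\ge1$ and $200^2h\rho\le\lambda$, there is a law $Q$ that agrees with $\pi$ on each pair $(\Theta,U_i)$ and satisfies*

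$$
\Big\|\sum_iY_i-\bar Y\Big\|\le200\sqrt{h\rho\lambda}\quad Q\text{-a.s.},\qquad\mathrm{KL}(Q\|\pi)\le\frac{De^{-h}}{5\lambda}.
$$

*Proof.* Draw $\Theta$, and then $2^L$ conditionally independent copies of each $U_i$. We select one copy by a knockout tournament. Let $S_j$ be $2^{-j}$ times the sum of all surviving operators when $2^j$ copies of each $U_i$ remain.

To pass from $j+1$ to $j$, pair the surviving copies of each $U_i$ in a fixed order, and let one sign per pair choose the winner. For a pair with operators $Y,Y'$, put $A=2^{-j-1}(Y+Y')$ and $B=2^{-j-1}(Y-Y')$. Then

$$
\pm B\preceq A,\qquad\operatorname{tr}A\le2^{-j}\rho,\qquad\sum A=S_{j+1},\qquad S_j=S_{j+1}+\sum\xi B .
$$

With independent uniform signs, $\Theta$ and the final winners have law $\pi$.

If $\|S_L-\bar Y\|>39\sqrt{h\rho\lambda}$, use such signs throughout. This event has probability tending to zero as $L\to\infty$, because the mean squared Hilbert–Schmidt norm of $S_L-\bar Y$ is at most $q\rho^22^{-L}$. Otherwise, in each round choose the sign vector uniformly among those with

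$$
\Big\|\sum\xi B\Big\|\le18\sqrt{(h+j)\,2^{-j}\rho\cdot2\lambda}.
$$

By (2), these bounds sum to at most $161\sqrt{h\rho\lambda}$. Inductively, $\|S_j-\bar Y\|\le200\sqrt{h\rho\lambda}\le\lambda$. Hence $S_j\preceq2\lambda I$, and Lemma 3(b) applies in every round.

The allowed set is invariant under $\xi\mapsto-\xi$, so each sign is unbiased given the past. Given all the copies, each one therefore wins with probability $2^{-L}$. Thus the law $Q_L$ of $\Theta$ and the winners has the required marginals, and $\mathbb E\operatorname{tr}S_j=D$ for all $j$. Comparing the two tournaments by the chain rule, data processing and Lemma 3(b) gives

$$
\mathrm{KL}(Q_L\|\pi)\le\sum_{j\ge0}\frac{De^{-h-j}}{8\lambda}\le\frac{De^{-h}}{5\lambda}.
$$

The densities $dQ_L/d\pi$ are therefore uniformly integrable, and a subsequence converges weakly in $L^1(\pi)$. Along it the probability of every event converges, and relative entropy is weakly lower semicontinuous. The limit has all the stated properties. ∎

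### C. Balancing along a Markov chain

Applying Lemma 4 to whole trajectories would require $K\gamma/s^2$ to be small, which excludes long missions. The next theorem replaces the length of a trajectory by its mixing time. We fix $c_0=10^{-14}$ and make no attempt to optimize this value.

**Theorem 2 (Markov balancing).** *Let $Z_1,\dots,Z_N$ be a $\tau$-mixing Markov chain with law $\pi$. Let $Y_k=Y_k(Z_k)$ be positive operators with $\operatorname{tr}Y_k\le r$ and $G:=\sum_k\mathbb E_\pi Y_k\preceq I$. Put $d=\operatorname{tr}G$. Suppose that $0<\varepsilon\le1$ and $h:=c_0\varepsilon^2/(\tau r)\ge1$. Then there are a deterministic index set $\mathcal S$ and a law $Q$ such that:*

1. *every pair $(Z_{k-1},Z_k)$, and every $Z_k$, has the same law under $Q$ as under $\pi$;*
2. *$Q$-almost surely $\|\sum_{k\in\mathcal S}Y_k-G\|\le\varepsilon$, and hence $\sum_kY_k\succeq G-\varepsilon I$;*
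3. *$\mathrm{KL}(Q\|\pi)\le\frac14de^{-h}$.*

We reveal the chain on finer and finer sets of times. At each stage the gaps are conditionally independent, so Lemma 4 applies. The sets of times are themselves chosen by Lemma 3, in such a way that the errors of the stages are summable.

*Proof.* Put $R=\tau r$, so that $R\le hR=c_0\varepsilon^2$. Extend the chain to all $k\in\mathbb Z$ by constant states with $Y_k=0$. Expectations below are under $\pi$ unless indicated.

*Step 1: Forgetting.* Let $\delta(t)=2^{-\lfloor t/\tau\rfloor}$. For $l-k\ge\tau$, let $f_{kl}$ be the density of $(Z_k,Z_l)$ with respect to the product of its marginals. The Markov property gives

$$
f_{kl}(x,z)-1=\mathbb E\big[(f_{kj}(x,Z_j)-1)(f_{jl}(Z_j,z)-1)\big]
$$

when $k+\tau\le j\le l-\tau$, and lengthening a gap only averages the density. Hence $|f_{kl}-1|\le\delta(l-k)$.

Let $l<k<l'$. If $l'-k\ge\tau$, the law of $Z_k$ given $(Z_l,Z_{l'})$ is its law given $Z_l$, reweighted by $f_{kl'}(\cdot,Z_{l'})$ and normalized. The same holds with time reversed.

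Now remove from the conditioning one or both of $l,l'$, each removed time being at distance at least $t\ge\tau$ from $k$. Call the resulting conditional law $\nu$, and write $\delta=\delta(t)\le\frac12$. The original conditional law has a density with respect to $\nu$ between $(1-\delta)^2/(1+\delta)$ and $(1+\delta)^2/(1-\delta)$. Therefore

$$
(1-3\delta)\,\nu\le\operatorname{Law}(Z_k\mid Z_l,Z_{l'})\le(1+7\delta)\,\nu. \tag{10}
$$

*Step 2: Choosing the times.* For $c\in C_0:=2\tau\mathbb Z$, define

$$
A_c=\sum_k\delta(|k-c|)\,\mathbb EY_k .
$$

Then $\operatorname{tr}A_c\le4R$ and $\sum_{c\in C_0}A_c\preceq3G\preceq3I$. We construct sets $C_0\supset C_1\supset\cdots$ and write $\alpha_j=\|\sum_{c\in C_j}A_c\|$.

Split $C_j$ into consecutive triples $(c,c',c'')$, and form $C_{j+1}$ by keeping one of $c,c'$ from each triple. Apply Lemma 3(a) to the operators $A_c+A_{c'}$ and $A_c-A_{c'}$. Their series converge in trace norm, so the existence of good signs extends to the infinite family by compactness. We obtain a choice with

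$$
\alpha_{j+1}\le\tfrac12\alpha_j+5\sqrt{8R\alpha_j},\qquad\text{hence}\qquad\sqrt{\alpha_{j+1}}\le\sqrt{\alpha_j/2}+10\sqrt R .
$$

Thus $\sqrt{\alpha_j}\le\sqrt3\,2^{-j/2}+35\sqrt R$. Points of $C_j$ are at least $2^{j+1}\tau$ apart. Between consecutive points of $C_{j+1}$ lie one, two or three points of $C_j$.

Let $\lambda_j=10^5\,2^{-j}$, and let $J$ be the least integer with $\lambda_J\le\varepsilon/2$. Then $2^J\le4\cdot10^5/\varepsilon\le1/R$, so

$$
\alpha_j\le1600\cdot2^{-j},\qquad0\le j\le J. \tag{11}
$$

*Step 3: The coarsest level.* Let $\mathcal S$ consist of the indices at distance at least $\tau$ from $C_J$. With $\mathcal F_j$ the $\sigma$-field generated by $(Z_c)_{c\in C_j}$, put

$$
Y_k^j=1_{\{k\in\mathcal S\}}\,\mathbb E[Y_k\mid\mathcal F_j],\qquad G_j=\sum_kY_k^j .
$$

If $k$ is at distance $t$ from $C_J$, then $\pm(Y_k^J-\mathbb EY_k)\preceq7\delta(t)\mathbb EY_k$. This follows from (10) when $t\ge\tau$, and from $\delta(t)=1$ otherwise. Hence, almost surely,

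$$
\|G_J-G\|\le7\alpha_J\le\varepsilon/2 .
$$

*Step 4: Refinement.* Put $\varepsilon_j=200\sqrt{(h+j)\cdot36R\,\lambda_j}$. By (2),

$$
\sum_j\varepsilon_j\le1200\cdot6.31\sqrt{10^5c_0}\;\varepsilon\le\varepsilon/4 .
$$

For $j=J,\dots,0$, we construct a law $Q_j\ll\pi$ on $\mathcal F_j$ with two properties. The states at any two consecutive points of $C_j$ have their $\pi$-law, and

$$
\|G_j-G\|\le\varepsilon/2+\sum_{j\le i<J}\varepsilon_i\qquad Q_j\text{-a.s.}
$$

For $j=J$, take the restriction of $\pi$.

Suppose that $Q_{j+1}$ is given, and extend it to $\mathcal F_j$ by the conditional law of $\pi$. Call the points of $C_j\setminus C_{j+1}$ *new*. For consecutive $a<b$ in $C_{j+1}$, let $U_{ab}$ list the states at the new points of $(a,b)$. These variables are independent given $\mathcal F_{j+1}$, and each triple $(Z_a,U_{ab},Z_b)$ has its $\pi$-law.

For $a<k<b$, let $\delta_k=\delta(t)$, where $t$ is the distance from $k$ to the nearest new point of $(a,b)$. Define $T_k$ as follows.

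- If $3\delta_k\ge1$ or $k\notin\mathcal S$, put $T_k=Y_k^j$.
- Otherwise, take the two neighbours of $k$ in $C_j$ and remove the new ones from the conditioning. This gives an $\mathcal F_{j+1}$-measurable law $\nu_k$. Put $T_k=Y_k^j-(1-3\delta_k)\int Y_k\,d\nu_k$.

In the second case, the lower bound in (10) shows that $T_k$ is the integral of $Y_k$ against a positive measure of mass $3\delta_k$. The upper bound gives $(1-3\delta_k)\int Y_k\,d\nu_k\succeq(1-10\delta_k)Y_k^j$. So in both cases

$$
0\preceq T_k\preceq\min\{1,10\delta_k\}\,Y_k^j,\qquad\operatorname{tr}T_k\le3\delta_kr. \tag{12}
$$

Let $T_{ab}=\sum_{a<k<b}T_k$. It is a function of $(Z_a,U_{ab},Z_b)$, and it vanishes for all but finitely many gaps. A gap has at most three new points, so $\operatorname{tr}T_{ab}\le36R$. The subtracted terms are $\mathcal F_{j+1}$-measurable, which gives

$$
G_j-G_{j+1}=\sum_{(a,b)}\big(T_{ab}-\mathbb E[T_{ab}\mid\mathcal F_{j+1}]\big).
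$$

By (12), the sum of the conditional means is at most $10\sum_k\delta_kY_k^{j+1}$. We split this sum in two.

- If $k$ is at distance at least $\tau$ from $C_{j+1}$, then $Y_k^{j+1}\preceq4.5\,\mathbb EY_k$ by (10). These indices contribute at most $45\alpha_jI$.
- Any other $k$ is at distance at least $(2^{j+1}-1)\tau$ from the new points, so $\delta_k\le2^{-j-1}$. Since $G_{j+1}\preceq2I$, these indices contribute at most $10\cdot2^{-j}I$.

By (11), the total is at most $\lambda_jI$. Its expected trace is at most $d$, by (12) and because each triple has its $\pi$-law. Finally, $1+j\le2^j\le2\cdot10^5/\varepsilon$ for $j<J$, so

$$
200^2(h+j)\cdot36R\le1.44\cdot10^6\,c_0\varepsilon^2(1+j)\le\varepsilon/2<\lambda_j .
$$

Apply Lemma 4 to the $T_{ab}$, with $\Theta=(Z_c)_{c\in C_{j+1}}$ and parameters $36R$, $\lambda_j$ and $h+j$. It yields a law $Q_j$ that preserves the law of $\Theta$ and of every triple, and under which $\|G_j-G_{j+1}\|\le\varepsilon_j$. This completes the induction. By the chain rule, the step adds at most $de^{-h-j}/(5\lambda_j)$ to the relative entropy.

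*Step 5: The remaining times.* Extend $Q_0$ by the conditional law of $\pi$. Given $\mathcal F_0$, the pieces of the chain between consecutive points of $C_0$ are independent. The sum of the $Y_k$, $k\in\mathcal S$, over one piece has trace at most $2R$. The conditional means add up to at most $G_0\preceq2I$.

Lemma 4 gives a law $Q$ under which each piece, together with its endpoints, has its $\pi$-law. This is property 1. The additional error is at most $400\sqrt{hR}\le\varepsilon/4$, which gives property 2. Property 3 follows from

$$
\mathrm{KL}(Q\|\pi)\le de^{-h}\Big(\frac1{10}+\frac1{5\cdot10^5}\sum_{j\ge0}(2/e)^j\Big)\le\frac14de^{-h}.\qquad∎
$$

### D. Variance tracking control

We now turn Theorem 2 into a feedback. The *effective dimension* of a plan is

$$
d_v=\operatorname{tr}\big(I-\Lambda_{\mu_v}^{-1}\big)=s^{-2}\!\int\mathcal V_{\mu_v}\,d\mu_v .
$$

**Theorem 3 (Realization of a plan).** *Let $v$ be a $\tau$-mixing plan with $\max_x\mathcal V_{\mu_v}(x)\le\gamma$. Suppose that $0<\varepsilon<1$ and $h:=c_0\varepsilon^2s^2/(\tau\gamma)\ge1$. Then there is a policy, depending only on the past motion of the swarm, such that:*

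1. *every $X_i(t)$ has the same law as under $v$, so the mean density is exactly the planned one;*
2. *almost surely, $\mathcal V_{\hat\mu}(x)\le\mathcal V_{\mu_v}(x)/(1-\varepsilon)$ for all $x$;*
3. *its energy $\mathcal E$ satisfies*

$$
\mathcal E-\mathcal E(v)=\mathbb E\sum_i\int_0^T|u_i-v(X_i,t)|^2dt\le\sigma d_v\,e^{-h}.
$$

*Proof.* Let $\pi$ be the law of the plan and $\Lambda=\Lambda_{\mu_v}$. List the samples robot by robot, setting $Z_{(i-1)K+k}=X_i(t_k)$. The robots are independent, so this is a single $\tau$-mixing chain of length $nK$. Put

$$
Y(x)=s^{-2}\big(\Lambda^{-1/2}\kappa_x\big)\otimes\big(\Lambda^{-1/2}\kappa_x\big).
$$

Then $\operatorname{tr}Y(x)=\mathcal V_{\mu_v}(x)/s^2\le\gamma/s^2$ and $\sum_l\mathbb E_\pi Y(Z_l)=I-\Lambda^{-1}$. Theorem 2 provides a new law for the samples. Define $Q$ on path space by reweighting $\pi$ with the density of that law. Then $\mathrm{KL}(Q\|\pi)\le\frac14d_ve^{-h}$, and $Q$-almost surely

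$$
\Lambda^{-1/2}\Lambda_{\hat\mu}\Lambda^{-1/2}=\Lambda^{-1}+\sum_lY(Z_l)\succeq(1-\varepsilon)I .
$$

Inverting this inequality proves property 2 under $Q$.

Call the position $X_i(t_{k-1})$, together with the increments of $W_i$ on $[t_{k-1},t_k]$, a *leg*. Under $\pi$, the law of a leg given all the samples depends only on its two endpoints. The reweighting does not change this conditional law, and Theorem 2 preserves the joint law of the endpoints. Hence every leg has the same law under $Q$ and $\pi$, which proves property 1.

With $b_i=v(X_i,t)/\sqrt{2\sigma}$, Girsanov's formula reads

$$
\log\frac{d\pi}{dP}=\sum_{i,k}\int_{t_{k-1}}^{t_k}\Big(b_i\cdot dW_i-\tfrac12|b_i|^2dt\Big). \tag{13}
$$

Each term is an integrable function of one leg, so it has the same mean under $Q$ and $\pi$. Therefore

$$
\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|\pi)+\mathrm{KL}(\pi\|P)<\infty .
$$

Lemma 2 realizes $Q$ by a feedback $u$ of energy $\mathcal E=\mathcal E(v)+4\sigma\,\mathrm{KL}(Q\|\pi)$. This gives the bound in property 3.

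By property 1, $\mathbb E_Q\sum_i\int|v(X_i,t)|^2dt=\mathcal E(v)$. Taking the $Q$-mean of (13) then gives $\mathbb E_Q\sum_i\int u_i\cdot v(X_i,t)\,dt=\mathcal E(v)$. Expanding the square yields the identity in property 3. ∎

The proof bounds the whole posterior covariance operator. The same policy therefore certifies every bounded linear functional on $H$, such as a regional average of the field.

**Theorem 4 (Near-optimality of the mean-field design).** *Let the kernel be continuous, let $n,K\ge1$, and let the initial positions be arbitrary. Put $\tau=\min\{K,\tau_0\}$. If $\gamma$ is strictly feasible, $0<\varepsilon<1$ and $\tau\gamma\le c_0\varepsilon^2s^2$, then both inequalities in (1) hold.*

*Proof.* The first inequality is contained in Theorem 1. The optimal plan given there is both $\tau_0$-mixing and $K$-mixing. Apply Theorem 3 to it, and use $d_v\le nK\gamma/s^2$. ∎

For a given domain, diffusion coefficient and sampling period, the extra energy per sample is thus bounded uniformly over all fields, swarm sizes and deadlines.

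## V. A Worst-Case Study

The following example shows that the error term in (1) is optimal up to the constants. It also shows that a common velocity field cannot replace the feedback of Theorem 3.

**Theorem 5 (Sharpness).** *Fix $\Omega,\sigma,\Delta t$ and $s$. Let $0<\varepsilon\le\frac16$, let $\lambda\ge\varepsilon^{-2}$ and $M\ge4$ be integers, and put $\gamma=s^2/((1-\varepsilon)\lambda)$. Let $n=\lambda M$ robots start at one point, and let $K=1$. There is a continuous kernel for which $\gamma$ is strictly feasible, $E_{\rm mf}(\gamma)=0$, and*

$$
E_{\rm sw}\Big(\frac\gamma{1-\varepsilon}\Big)\ge3\sigma n\frac\gamma{s^2}\exp\Big(-\frac{100\,\varepsilon^2s^2}\gamma\Big).
$$

*Moreover, under every plan, some point keeps its prior variance $s^2$ with probability at least $1-\exp(-Me^{-4\lambda}/2)$.*

*Proof.* Let $\nu$ be the law of a free robot at time $\Delta t$. Cut $\Omega$ by parallel hyperplanes into open cells $\Omega_1,\dots,\Omega_M$ with $\nu(\Omega_j)=1/M$. Choose continuous functions $g_j\ge0$, compactly supported in $\Omega_j$, with maximum $1$ and $\int g_j^2d\nu\ge(1-\varepsilon)/M$. For $\kappa(x,y)=s^2\sum_jg_j(x)g_j(y)$, formula (6) gives

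$$
\mathcal V_\mu(x)=\sum_j\frac{s^2g_j(x)^2}{1+\int g_j^2d\mu}.
$$

The plan $v=0$ has planned variance less than $\gamma$. So $\gamma$ is strictly feasible and $E_{\rm mf}(\gamma)=0$.

Let $N_j$ count the samples in $\Omega_j$. The bound $\max_x\mathcal V_{\hat\mu}(x)\le\gamma/(1-\varepsilon)$ forces $1+N_j\ge(1-\varepsilon)^2\lambda$, and hence $N_j>(1-3\varepsilon)\lambda$, for every $j$.

We use the reverse Chernoff bound of [22]. A binomial variable with mean $\lambda$ and success probability at most $\frac12$ is at most $(1-a)\lambda$ with probability at least $e^{-9a^2\lambda}$, provided that $0<a\le\frac12$ and $a^2\lambda\ge3$. Multinomial counts are negatively associated [23], so

$$
P\big(N_j>(1-3\varepsilon)\lambda\text{ for all }j\big)\le\prod_jP\big(N_j>(1-3\varepsilon)\lambda\big)\le\exp\big(-Me^{-81\varepsilon^2\lambda}\big). \tag{14}
$$

By (5), a policy that makes this event certain has energy at least $4\sigma Me^{-81\varepsilon^2\lambda}$. The first claim follows from $M\ge\frac56n\gamma/s^2$ and $\lambda\le\frac65s^2/\gamma$.

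Under any plan the samples are independent and identically distributed. At least $M/2$ cells have probability at most $2/M$, and each of these is empty with probability at least $(1-2/M)^{\lambda M}\ge e^{-4\lambda}$. Negative association gives the second claim. ∎

For fixed $\gamma/s^2$, every common velocity field in this example fails with probability tending to one as the swarm grows.

**Remark 1.** The dependence on $\tau$ in Theorem 2 is also optimal. With $\varepsilon,\lambda,M$ as above, draw $\lambda M$ independent uniform symbols from $\{1,\dots,M\}$ and repeat each one $\tau$ times. Let $Y_k=r\,e_{Z_k}\otimes e_{Z_k}$, where $r=1/(\lambda\tau)$ and the $e_j$ are the coordinate vectors of $\mathbb R^M$. This chain is $\tau$-mixing, with $G=I$ and $d=M$. By (14), any law under which $\sum_kY_k\succeq(1-\varepsilon)I$ has relative entropy at least $d\exp(-81\varepsilon^2/(\tau r))$.

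## VI. Conclusion and Discussion

When the target variance is small compared with the sensor noise, the mean-field design problem nearly solves the field estimation problem of a finite swarm. No centralized policy uses less energy. Some centralized feedback follows the optimal density exactly and meets the variance target, up to a factor $1/(1-\varepsilon)$, with probability one. The extra energy per sample is exponentially small, uniformly in the kernel, the swarm size and the deadline.

The result describes what is achievable and is not yet a practical controller. The constant $c_0$ is very small, and $\tau_0$ is large when the robots diffuse little in one period. The feedback uses the past motion of all robots, its velocities are bounded only in mean square, and we do not know how to compute it efficiently. We have not analyzed the particular algorithm of [1], whose simulation has $\gamma>s^2$ and lies outside our range. It remains open whether the same guarantee can be met by a decentralized or polynomial-time feedback, and whether a spectral gap can replace uniform mixing in Theorem 2.
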